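\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\widehat G}

\title{The Memory Cost of Smooth Flow Control for LLM Inference:\\ A Sharp Threshold at One Request}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) server must fit the growing KV caches of all active requests into a fixed memory. Dong and Cao showed that constant integer activation budgets can keep such a system stable. With $m$ request classes and lengths at most $C$, their sufficient condition can exceed their necessary condition by order $mC^2$ tokens. We determine how much of this gap can be removed by budgets that stay within $\sigma$ requests of a constant rate on every interval. There is a sharp threshold at $\sigma=1$. For $m\le C$, and up to logarithmic factors, the optimal worst-case memory overhead is $mC^2$ for each fixed $\sigma<1$, it is $C\sqrt m$ at $\sigma=1$, and it is $C\min\{\sqrt m,1/\epsilon\}$ at $\sigma=1+\epsilon\le2$. Thus evenly spaced activation, which is optimal for one class, is polynomially suboptimal for many, and any fixed amount of extra jitter removes the dependence on $m$. For fixed $\sigma\ge2$ and $m\ge\log C$, the overhead is $\Theta(C\log C)$.
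\end{abstract}

\section{Introduction}
An LLM server decodes many requests at once. Each request holds a key-value (KV) cache that grows by one token per step and is freed when the request finishes. Requests that start together also grow together, so a batch that fits at activation may overflow later. The times at which requests are activated therefore determine how much memory the server needs.

Dong and Cao \cite{DC} address this problem by flow control. Suppose that class $k$ has known lengths, arrives at rate $\lambda_k$, and uses $w_k$ token-slots of memory per request. They prove that stability with memory $M$ requires $M\ge\rho:=\sum_k\lambda_kw_k$. They also prove that activating at most $b_k$ requests of class $k$ per slot is stable and never overflows, provided that the $b_k>\lambda_k$ are integers and $M>\sum_kb_kw_k$. The integrality is expensive. When there are many classes, a typical class may receive far less than one request per slot, yet it is charged for a full one.

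The natural repair is to let budgets vary over time, so that a class can have a fractional rate. Varying budgets are bursty to some degree, and avoiding bursts is the purpose of flow control. This leads to our question: \emph{how close to $\rho$ can the memory be, if the budget of every class must stay within $\sigma$ requests of a constant rate?}

Our main observation is that an evenly spaced class makes the memory usage oscillate at a frequency equal to its rate. Oscillations at different frequencies cannot cancel, whatever their phases. However, a class that may move its activations slightly can produce a weak oscillation at the frequency of \emph{another} class, and many weak oscillations can cancel a strong one. Our contributions, summarized in Table~\ref{tab}, are the following.

\begin{itemize}
\item We prove that the overhead $O(mC^2)$ in \cite{DC} is optimal for every fixed $\sigma<1$. At $\sigma=1$ we prove a lower bound $\Omega(C\sqrt m)$ for $m\le C$. It holds even when all rates and phases are optimized jointly, and it is tight up to a factor $O(\sqrt{\log C})$.
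\item For $\sigma=1+\epsilon$ we construct budgets with overhead $O(\epsilon^{-1}C\log^7C)$ for any number of classes. We show that the factor $1/\epsilon$ is necessary until it reaches $\sqrt m$.
\item For $\sigma=2$ we reduce the overhead to $O(C\log C)$, and we prove that no constant $\sigma$ does better. This lower bound extends to adaptive policies that pause and evict requests.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Burst allowance & Lower bound & Valid for & Upper bound (all $m$)\\
\midrule
fixed $\sigma<1$ & $mC^2$ & all $m$ & $mC^2$ \cite{DC}\\
$\sigma=1$ & $C\sqrt m$ & $m\le C$ & $C\sqrt{m\log C}$\\
$\sigma=1+\epsilon\le2$ & $C/\epsilon$ & $\epsilon^{-2}\le\min\{m,C\}$ & $(C/\epsilon)\log^7C$\\
fixed $\sigma\ge2$ & $C\log C$ & $m\ge\log C$ & $C\log C$\\
$\sigma\ge16\log^2C$ & $C(1+\log C/\log\sigma)$ & $m\ge\log C$ & $C(1+\log C/\log\sigma)$\\
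\bottomrule
\end{tabular}
\caption{Worst-case memory needed above $\rho$, with constant factors omitted.}\label{tab}
\end{table}

\subsection{Related Work}
\paragraph{LLM Inference.} We use the known-length model of \cite{DC}, whose memory constraint also appears in \cite{Jaillet}. Nie, Si and Zhou \cite{NSZ} obtain stability with a margin of one request footprint, in a model where caches can be swapped out at no cost. Bao \cite{Bao} packs requests greedily in reverse time, following Erzin et al.\ \cite{Erzin}, and obtains asymptotically optimal throughput without preemption. These guarantees do not bound the burstiness of individual classes. Staggered activation is used by Feng, Yang and Zhang \cite{FYZ}, and rate-limited admission by Ao et al.\ \cite{Ao}. Closest to our question, Guo, Wu and Yiu \cite{GWY} show that evenly spaced starting times minimize the peak memory of identical jobs. Our results show that this principle fails by a polynomial factor in the overhead when it is applied to each of many classes.

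\paragraph{Queueing and Periodic Scheduling.} Our burst allowance is a two-sided form of the burstiness constraint of Cruz \cite{Cruz}. For jobs of unit size and duration, chairman assignment \cite{Tijdeman} and proportionate fairness \cite{Baruah} keep every class within one job of its cumulative share at full utilization. The cost of exact periodicity, and the benefit of jitter, have been studied for a single channel \cite{BNP,BP}. Here many requests of different sizes and durations overlap, so the memory must be balanced at completions as well as at activations.

\paragraph{Techniques.} Several of our tools adapt known ideas. Lemma~\ref{round} is an iterated rounding argument in the style of Karmarkar and Karp \cite{KK} and Bohus \cite{Bohus}. Lemma~\ref{order} uses the peeling argument of Koutis \cite{Koutis}, together with the pigeonhole principle for short relations that underlies Cayley graph sparsification \cite{HLMPZ,BKLM}. Nested time scales, which we use in Proposition~\ref{p3}, are familiar from lower bounds for machine minimization \cite{CN}. Lemma~\ref{circle} combines the time asymmetry used in \cite{Bao,Erzin} with a termination argument from chip-firing \cite{BLS}. To our knowledge, the threshold at $\sigma=1$ and the cancellation scheme of Theorem~\ref{t2} are new.

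\section{Model and Problem Formulation}
\subsection{Problem Formulation}
Fix an integer $C\ge2$ and write $[C]=\{1,\dots,C\}$ and $L=\log C$. Logarithms are to base $2$, and implied constants are absolute unless $\sigma$ is said to be fixed. A \emph{workload} has at most $m\le C^2$ classes, with distinct pairs $(l_k,o_k)\in[C]^2$ of prompt and output lengths and with arrival rates $\lambda_k>0$. A request of class $k$ holds $l_k+j$ tokens in its $j$th slot of decoding, for $j=1,\dots,o_k$. Its footprint never exceeds $2C$, and its total usage is
\[
w_k=l_ko_k+\tfrac12o_k(o_k+1)\le2C^2 .
\]

A \emph{budget schedule} consists of nonnegative integers $b_k(t)$, $t\in\Z$, chosen in advance. We call each unit of budget a \emph{ticket}. The system is empty at time $0$. In each slot $t\ge1$ it activates up to $b_k(t)$ waiting requests of class $k$, discards unused tickets, and decodes all active requests. The memory usage in slot $t$ is then at most
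\[
U(t)=\sum_k\sum_{j=0}^{o_k-1}(l_k+1+j)\,b_k(t-j).
\]
As in the known-length result of \cite{DC}, we require that overflow be impossible even when every ticket is used. That is, the \emph{peak} $U^*=\sup_tU(t)$ must be at most $M$.

For $\sigma>0$, a schedule is \emph{$\sigma$-smooth} if there are rates $\beta_k>\lambda_k$ such that
\begin{equation}\label{smooth}
\Big|\sum_{t\in I}b_k(t)-\beta_k|I|\Big|<\sigma\qquad\text{for every class $k$ and every finite interval $I\subset\Z$.}
\end{equation}
The designer chooses the rates as well as the tickets. The constant budgets of \cite{DC} are $\sigma$-smooth for all $\sigma>0$. A schedule is $1$-smooth exactly when each class is \emph{evenly spaced}, meaning that every interval $I$ contains $\lfloor\beta_k|I|\rfloor$ or $\lceil\beta_k|I|\rceil$ of its tickets. Indexing by $\Z$ loses nothing: a schedule defined for $t\ge1$ has a limit of shifts that satisfies \eqref{smooth} and has no larger peak.

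\subsection{Evaluation Metrics}
\paragraph{Backlog.} The parameter $\sigma$ bounds the extra queueing caused by discrete budgets. If $n_{t,k}$ requests of class $k$ arrive in slot $t$, then the number waiting after that slot is
\[
Q_{t,k}=\max_{0\le s\le t}\ \sum_{r=s+1}^t\big(n_{r,k}-b_k(r)\big).
\]
By \eqref{smooth}, this is within $\sigma$ of the queue served by the fractional budget $\beta_k$, on every sample path. For i.i.d.\ arrivals with mean $\lambda_k$ and finite variance $v_k$, Kingman's bound \cite{Kingman} for the latter queue gives
\[
\sup_t\E Q_{t,k}\le\frac{v_k}{2(\beta_k-\lambda_k)}+\sigma .
\]
So every $\sigma$-smooth schedule with $U^*\le M$ is stable and never evicts. To obtain a prescribed margin $\beta_k-\lambda_k$, one can apply our constructions to inflated arrival rates.

\paragraph{Memory Overhead.} Recall that $\rho=\sum_k\lambda_kw_k$. We study
\[
\Delta(\sigma,m,C)=\sup_{\text{workloads}}\ \inf_{\sigma\text{-smooth schedules}}\ (U^*-\rho).
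\]
This is the smallest $\Delta$ for which $M>\rho+\Delta$ always guarantees a $\sigma$-smooth schedule that fits in memory. It is nonincreasing in $\sigma$ and nondecreasing in $m$. The budgets $b_k=\lfloor\lambda_k\rfloor+1$ of \cite{DC} give $\Delta\le2mC^2$.

\section{Methodology}
We treat three ranges of $\sigma$ in turn. The propositions give necessary amounts of memory, and the theorems give sufficient amounts. All proofs are in Appendix~\ref{app}.

\subsection{Evenly Spaced Budgets}
When $\sigma<1$, even a single ticket violates \eqref{smooth} unless the rate of its class exceeds $1-\sigma$. Rare classes must therefore be heavily overprovisioned.

\begin{proposition}\label{p1}
For $0<\sigma<1$, we have $\Delta(\sigma,m,C)\ge(1-\sigma)mC^2/4$.
\end{proposition}

At $\sigma=1$ every rate becomes available, and a different obstruction appears.

\begin{proposition}\label{p2}
There is an absolute constant $c>0$ such that, for all $m\le C$ and $\epsilon\ge0$,
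\[
\Delta(1+\epsilon,m,C)\ge c\,C\min\{\sqrt m,\,1/\epsilon\},
\]
where $1/0=\infty$.
\end{proposition}

In the hard workload the arrival rates are distinct and lie within a factor $3/2$ of one another. Raising many of them to common values costs memory directly. Otherwise many distinct frequencies survive in $U$. No two of these frequencies sum to a third, which forces $U$ to rise above its mean by an amount of the order of their combined root mean square.

Both propositions are nearly matched by rounding the rates to a grid and choosing random phases.

\begin{theorem}\label{t1}
For $0<\sigma\le1$, we have $\Delta(\sigma,m,C)=O\big((1-\sigma)mC^2+C\sqrt{mL}\big)$.
\end{theorem}

\subsection{Slightly Uneven Budgets}
Our main construction shows that the factor $\sqrt m$ disappears as soon as $\sigma$ exceeds $1$.

\begin{theorem}\label{t2}
For $0<\epsilon\le1$ and every $m\le C^2$, we have $\Delta(1+\epsilon,m,C)=O(CL^7/\epsilon)$.
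\end{theorem}

Algorithm~\ref{alg} outlines the construction. Class $k$ follows a clock $y_k(t)=\beta_kt+\phi_k+u_k(t)$ and receives a ticket roughly whenever the clock passes an integer. The phase $\phi_k$ is random. The correction $u_k$ is at most $\epsilon/4$ in absolute value, and it is chosen by regularized least squares to cancel the oscillations of other classes.

Two difficulties arise. First, a class may have little effect on memory at a given frequency, for example when its output length is a multiple of the corresponding period. Lemma~\ref{order} orders the classes so that, at every frequency, the earlier classes together respond much more strongly than the next one, apart from a short initial segment. Second, the corrections create oscillations of their own. We make each correction depend only on the phases of later classes, so that these new oscillations form a martingale.

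\begin{algorithm}[t]
\caption{Flow Control with Cancellation Across Classes}\label{alg}
\small
\begin{algorithmic}
\State \textbf{Input:} a workload and a tolerance $\epsilon\in[1/C,1]$.
\State Round the rates up to multiples of $C^{-3}$, and serve their integer parts by constant budgets.
\For{each dyadic band of the remaining fractional rates}
\State Order the classes of the band by Lemma~\ref{order}.
\Repeat
\State Draw uniform phases $\phi_k$ and compute the corrections $u_k$ in \eqref{corr}.
\Until{\eqref{conc} and \eqref{second} hold}
\EndFor
\State Convert the clocks $y_k$ into tickets by Lemma~\ref{round}, and add them to the constant budgets.
\For{$t=1,2,\dots$}
\State Activate up to $b_k(t)$ waiting requests of each class $k$, and decode all active requests.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Larger Bursts}
One might hope that a large enough constant $\sigma$ reduces the overhead to a constant number of request footprints. This is impossible when the output lengths span many scales.

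\begin{proposition}\label{p3}
Let $\sigma>0$, $B=\lceil4\sigma\rceil+4$, and $n=\min\{m,\,1+\lfloor L/\log B\rfloor\}$. There is a workload with $n$ classes and $\rho\le nC/2$ on which every $\sigma$-smooth schedule has peak at least $nC$. Hence $\Delta(\sigma,m,C)\ge nC/2$.

Moreover, suppose that exactly $\lfloor\lambda_kt\rfloor$ requests of class $k$ arrive by slot $t$. Any policy that leaves at most $\sigma$ unfinished requests of each class after every slot needs memory at least $nC$. This includes adaptive policies that pause requests in memory, or evict and restart them.
\end{proposition}

\begin{theorem}\label{t3}
For every $m\le C^2$:
\begin{enumerate}
\item[(a)] if $\sigma\ge2$, then $\Delta(\sigma,m,C)=O(CL)$;
\item[(b)] if $\sigma\ge16L^2$, then $\Delta(\sigma,m,C)=O\big(C(1+L/\log\sigma)\big)$.
\end{enumerate}
\end{theorem}

For $m\ge L$, Proposition~\ref{p3} shows that part (a) is tight for every fixed $\sigma\ge2$, and that part (b) is tight throughout its range. Combining all six statements with monotonicity in $\sigma$ determines the entire trade-off up to logarithmic factors.

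\begin{corollary}
For all $m\le C$ and $\sigma>0$, we have $\Omega(\Psi)\le\Delta(\sigma,m,C)\le O(\Psi\log^7C)$, where
\[
\Psi=\begin{cases}(1-\sigma)mC^2+C\sqrt m,&\sigma\le1,\\[2pt]
C\min\{\sqrt m,\ \sigma/(\sigma-1)\},&\sigma>1.\end{cases}
\]
\end{corollary}

For example, with $m=C$ and $\sigma$ fixed, the exponent of $C$ in the overhead is $3$ for $\sigma<1$, it is $3/2$ for $\sigma=1$, and it is $1$ for $\sigma>1$.

\section{Discussion}
We have determined, up to logarithmic factors, how far the known-length guarantee of \cite{DC} can be improved by smooth budgets. Allowing each queue two more waiting requests than a fractional budget would leave reduces the overhead from $\Theta(mC^2)$ to $O(C\log C)$. Insisting on even spacing within each class loses a polynomial factor.

The results are asymptotic and worst-case. We have not optimized the constants, and we make no empirical claim for Algorithm~\ref{alg}. Propositions~\ref{p1} and~\ref{p2} concern budgets fixed in advance, and they do not cover policies that react to the queues or tolerate occasional overflow. Three gaps remain. For fixed $\sigma\in(1,2)$ we do not know whether $\log^7C$ can be replaced by $\log C$. For growing $\sigma$ below $16\log^2C$, our bounds differ by a factor $O(\log\log C)$ when $m\ge\log C$. Finally, at $\sigma=1$ our lower bound stops growing at $m=C$, and we do not know whether $C\sqrt m$ remains the right order up to $m=C^2$.

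\appendix
\section{Proofs}\label{app}

\subsection{Preliminaries}
Write $e(x)=\exp(2\pi\mathrm ix)$, and let $\|\cdot\|$ be the supremum norm. A \emph{cumulative count} for class $k$ is an integer sequence $N_k$ with $N_k(t)-N_k(t-1)=b_k(t)$. Condition \eqref{smooth} says that any two values of $N_k(t)-\beta_kt$ differ by less than $\sigma$. Summation by parts gives
\begin{equation}\label{filter}
U=\sum_kG_kN_k,\qquad (G_kx)(t):=l_kx(t)+\sum_{j=0}^{o_k-1}x(t-j)-(l_k+o_k)\,x(t-o_k).
\end{equation}
The operator $G_k$ annihilates constants, maps the sequence $t\mapsto t$ to the constant $w_k$, and satisfies $\|G_kx\|\le4C\|x\|$. It multiplies the sequence $t\mapsto e(\omega t)$ by
\[
\G_k(\omega)=l_k+\sum_{j=0}^{o_k-1}e(-j\omega)-(l_k+o_k)\,e(-o_k\omega).
\]
The time average of $U$ is $\sum_k\beta_kw_k$. Therefore
\begin{equation}\label{avg}
U^*-\rho\ \ge\ X:=\sum_k(\beta_k-\lambda_k)w_k .
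\end{equation}

In the upper bounds, \emph{rounding to the grid $1/q$} means taking $\beta_k=(\lfloor q\lambda_k\rfloor+1)/q$. Then $X\le2mC^2/q$, which is at most $2C$ if $q\ge C^3$. It remains to bound $U^*-\sum_k\beta_kw_k$. Adding a constant integer to a budget and to its rate changes neither this quantity nor the left side of \eqref{smooth}. After rounding, we may therefore replace each $\beta_k$ by its fractional part and drop the classes for which that part is zero. We then have $\beta_k\in[1/q,1)$.

\subsection{Proof of Proposition~\ref{p1}}
Take the $m$ pairs in $[C]^2$ with the largest values of $w$. The average of $lo$ over $[C]^2$ is at least $C^2/4$, so $\sum_kw_k\ge mC^2/4$. Since $\beta_k>0$, some slot contains a ticket of class $k$. Applying \eqref{smooth} to that slot gives $\beta_k>1-\sigma$. Hence $U^*\ge\sum_k\beta_kw_k\ge(1-\sigma)mC^2/4$. Now let all arrival rates tend to zero. \qed

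\subsection{Proof of Proposition~\ref{p2}}
Let $\gamma=10^{-4}$ and $n=\min\{m,\lfloor\gamma^2/\epsilon^2\rfloor\}$. If $n<\gamma^{-2}$, then $\min\{\sqrt m,1/\epsilon\}\le\gamma^{-2}$, and the claim follows from the bound $\Delta\ge C/2$ in Proposition~\ref{p3}, whose proof is independent of this one. So assume that $n\ge\gamma^{-2}$. It suffices to prove $\Delta=\Omega(C\sqrt n)$.

Put $\eta=\gamma/\sqrt n$. Then $\eta\ge\epsilon$ and $\eta\ge1/n\ge1/C$. Consider the workload
\[
l_k=k,\qquad o_k=C,\qquad\lambda_k=\eta\Big(1+\frac{k-1}{2n}\Big),\qquad k\in[n],
\]
for which $w_k\ge C^2/2$. Fix a $(1+\epsilon)$-smooth schedule.

\paragraph{Step 1: many rates are distinct.} Call $k$ \emph{good} if $\beta_k<\lambda_k+\eta/(2n)$. If at least $n/4$ classes are not good, then
\[
X\ge\frac n4\cdot\frac\eta{2n}\cdot\frac{C^2}2=\frac{\gamma C^2}{16\sqrt n}\ge\frac{\gamma C\sqrt n}{16},
\]
and \eqref{avg} finishes the proof. Assume the contrary. Good classes have distinct rates in $(\eta,3\eta/2)$. Hence at least $n/2$ good classes share their rate with no other class.

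\paragraph{Step 2: tickets lie near arithmetic progressions.} The values of $N_k(t)-\beta_kt$ lie in some interval $[a_k,a_k+1+\epsilon]$. Ticket number $i\in\Z$ is in slot $t_{k,i}=\min\{t:N_k(t)\ge i\}$. Set $x_{k,i}=(i-a_k-1-\epsilon)/\beta_k$. The inequalities $N_k(t_{k,i})\ge i$ and $N_k(t_{k,i}-1)\le i-1$ give
\begin{equation}\label{near}
0\le t_{k,i}-x_{k,i}\le1+\epsilon/\beta_k .
\end{equation}

\paragraph{Step 3: smoothing.} For real $x$, let $f_k(x)=l_k+1+\lfloor x\rfloor$ on $[0,C)$ and $f_k(x)=0$ elsewhere. Then $U(\lfloor x\rfloor)=\sum_{k,i}f_k(x-t_{k,i})$. The function $f_k$ has integral $w_k$ and total variation at most $4C$. Its Fourier transform satisfies $2\pi\mathrm i\,\omega\widehat f_k(\omega)=\G_k(\omega)$.

Let $K\ge0$ be the Fej\'er kernel on $\mathbb R$ with $\widehat K(\omega)=(1-|\omega|/(2\eta))^+$, and put $F_k=f_k*K$. Since $K$ has integral $1$,
\begin{equation}\label{sm}
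U^*\ge\sum_{k,i}F_k(x-t_{k,i})\qquad\text{for every real }x.
\end{equation}
Both $K$ and $F_k$ are continuous, decay quadratically, and have compactly supported transforms, so Poisson summation applies to them pointwise. As $\beta_k>\eta$, we have $\widehat K(h\beta_k)=0$ for integers $|h|\ge2$. Thus $\sum_iK(y-i/\beta_k)\le3\beta_k$ for all $y$. Since $F_k'$ is the convolution of $K$ with the jumps of $f_k$, it follows that $\sum_i|F_k'(y-i/\beta_k)|\le12C\beta_k$. Integrating this bound over the displacements allowed by \eqref{near} yields
\begin{equation}\label{err}
\sum_i\big|F_k(x-t_{k,i})-F_k(x-x_{k,i})\big|\le12C(\beta_k+\epsilon).
\end{equation}
A second use of Poisson summation gives $\sum_iF_k(x-x_{k,i})=\beta_kw_k+P_k(x)$, where $P_k$ is a real sinusoid with frequency $\beta_k$ and amplitude $\widehat K(\beta_k)|\G_k(\beta_k)|/\pi$.

\paragraph{Step 4: the sinusoids have a large maximum.} For a good class, $\widehat K(\beta_k)\ge1/4$ and
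\[
|\G_k(\beta_k)|\ge C-\frac1{\sin\pi\beta_k}\ge C-\frac1{2\beta_k}\ge\frac C2 .
\]
So its amplitude is at least $C/(8\pi)$. Let $P=\sum_kP_k$, and let $\langle\cdot\rangle$ denote the long-run average over $x\in\mathbb R$. We have $\langle P\rangle=0$. Step~1 and orthogonality give $\langle P^2\rangle\ge nC^2/(256\pi^2)$. All positive frequencies of $P$ lie in $(\eta,2\eta)$, so no two of them sum to a third, and $\langle P^3\rangle=0$. With $p=\sup P>0$,
\[
0\le\big\langle(p-P)(p+P)^2\big\rangle=p^3-p\,\langle P^2\rangle .
\]
Therefore $p\ge C\sqrt n/(16\pi)$.

Finally, $\sum_k(\beta_k+\epsilon)\le2X/C^2+5n\eta/2$. Combining this with \eqref{sm} and \eqref{err},
\[
U^*-\rho\ \ge\ X\Big(1-\frac{24}C\Big)+\Big(\frac1{16\pi}-30\gamma\Big)C\sqrt n\ \ge\ \frac{C\sqrt n}{100},
\]
because $C\ge n>24$. \qed

\subsection{Proof of Theorem~\ref{t1}}
Let $q$ be the largest integer in $[C^3]$ with $1-1/q<\sigma$. Either $q=C^3$ or $1/(q+1)\le1-\sigma$. So rounding to the grid $1/q$ gives $X\le2C+4(1-\sigma)mC^2$.

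Set $N_k(t)=\lfloor\beta_kt+\phi_k\rfloor$, where the $\phi_k$ are independent and uniform on $[0,1)$. The left side of \eqref{smooth} is a multiple of $1/q$ that is smaller than $1$. It is thus at most $1-1/q<\sigma$.

The sequence $D_k(t)=N_k(t)-\beta_kt-\phi_k+\frac12$ is $q$-periodic, has expectation zero at each $t$, and is bounded by $\frac12$. By \eqref{filter}, $U(t)-\sum_k\beta_kw_k=\sum_k(G_kD_k)(t)$. This is a sum of at most $m$ independent centered variables, each bounded by $2C$. Hoeffding's inequality and a union bound over $q$ slots give phases for which the sum is $O(C\sqrt{mL})$ at all $t$. \qed

\subsection{Proof of Theorem~\ref{t2}}
Take $q=C^3$ and round to the grid $1/q$, so that we may assume $\beta_k\in[1/q,1)$. We need two lemmas. The first converts clocks into tickets.

\begin{lemma}\label{round}
Let $y_k:\Z\to\mathbb R$ be nondecreasing, with $y_k(t+q)=y_k(t)+\beta_kq$. Let $\theta$ be a random variable with values in $[0,\delta)$, and put $\bar N_k(t)=\E\lfloor y_k(t)+\theta\rfloor$. There is a $q$-periodic budget schedule with cumulative counts $N_k$ such that
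\[
y_k(t)-1<N_k(t)<y_k(t)+\delta\quad\text{for all }k,t,\qquad\Big\|U-\sum_kG_k\bar N_k\Big\|=O(CL).
\]
\end{lemma}

\begin{proof}
Given numbers $\theta_{k,i}\in[0,\delta)$ that have period $\beta_kq$ in $i$, place ticket $i$ of class $k$ in slot $\min\{t:y_k(t)+\theta_{k,i}\ge i\}$. This schedule is $q$-periodic. Ticket $i$ is issued by slot $t$ if $i\le y_k(t)$, and it is not if $i\ge y_k(t)+\delta$. Hence the cumulative count
\[
N_k(t)=\#\{i>0\text{ issued by }t\}-\#\{i\le0\text{ not issued by }t\}
\]
satisfies the first claim for every such choice. If all $\theta_{k,i}$ equal $\theta$, then $N_k=\lfloor y_k+\theta\rfloor$.

Consider the tickets $i\in[\beta_kq]$ of one period. For each pair $p$ consisting of such a ticket and a residue modulo $q$, let $x_p$ be the probability that the common value $\theta$ places the ticket at that residue. Let $g_p(t)$, $t\in[q]$, be the memory that the ticket and its periodic copies then reserve. On $[q]$ we have $\sum_px_pg_p=\sum_kG_k\bar N_k$. With the convention $g_p(0)=0$, we also have $\sum_{t=1}^q|g_p(t)-g_p(t-1)|\le6C$.

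We round $x$ in stages, never changing a coordinate that is $0$ or $1$. Let $F$ be the set of fractional coordinates, and put $v(t)=\sum_{p\in F}|g_p(t)-g_p(t-1)|$. Scan $t=1,\dots,q$, and mark $t$ whenever the sum of $v$ since the previous mark exceeds $24C$. There are at most $|F|/4$ marks. At most $|F|/2$ tickets have a fractional coordinate, because the coordinates of each ticket sum to $1$.

Consider the points of $[0,1]^F$ that preserve these ticket sums and preserve $\sum_px_pg_p(t)$ at every mark. They form a nonempty polytope defined by at most $3|F|/4$ equations. We move to one of its vertices, which has at most $3|F|/4$ fractional coordinates. The change in $\sum_px_pg_p$ vanishes at $0$ and at each mark. At any other slot it is at most the sum of $v$ since the previous mark, and so at most $24C$.

Initially $|F|\le mq^2\le C^8$, so $x$ is integral after $O(L)$ stages. Each ticket ends at a residue that had positive probability, and this residue corresponds to some $\theta_{k,i}\in[0,\delta)$.
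\end{proof}

The second lemma compares the frequency responses of the classes.

\begin{lemma}\label{order}
There is $\Lambda=O(L^2)$ such that any $n$ classes can be numbered $1,\dots,n$ so that
\[
|\G_k(\omega)|^2\le\frac\Lambda k\sum_{j\le k}|\G_j(\omega)|^2\qquad\text{for all $k\in[n]$ and all real $\omega$.}
\]
\end{lemma}

\begin{proof}
By periodicity and conjugation, it suffices to treat $\omega\in[0,\frac12]$. Put $z=e(\omega)$ and
\[
\alpha_k=l_k|1-z^{o_k}|,\qquad\tau_k=\sum_{i=1}^{o_k}|1-z^i| .
\]
We first show that
\begin{equation}\label{equiv}
|\G_k|\le\alpha_k+\tau_k\le9|\G_k| .
\end{equation}
The left inequality follows from the identity $-z^{o_k}\G_k=l_k(1-z^{o_k})+\sum_{i=1}^{o_k}(1-z^i)$. If $o_k\omega\le\frac12$, all terms on the right of this identity lie in one quadrant, so $\alpha_k+\tau_k\le\sqrt2\,|\G_k|$. If $o_k\omega>\frac12$, then
\[
\sum_{i=1}^{o_k}\cos(2\pi i\omega)\le\frac1{2\sin\pi\omega}\le\frac1{4\omega}\le\frac{o_k}2 .
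\]
Taking real parts in the identity gives $|\G_k|\ge o_k/2\ge\tau_k/4$. Together with $\alpha_k\le|\G_k|+\tau_k$, this proves \eqref{equiv}.

By induction, it is enough to find one class that can be numbered $n$. Call a set $S$ of classes \emph{dissociated} if the $2^{|S|}$ subset sums of its output lengths are distinct. Then $2^{|S|}\le|S|C+1$, so $|S|\le d$ for some integer $d=O(L)$. Set $\Lambda=1296d^2$. If $n<4d$, any class will do.

Otherwise, scan the classes in nonincreasing order of prompt length, and greedily build a dissociated set $S$. If $k$ is rejected, then $o_k$ is a combination with coefficients in $\{0,\pm1\}$ of the output lengths of earlier members $j$ of $S$. These members satisfy $l_j\ge l_k$. Since $|1-z^{a\pm b}|\le|1-z^a|+|1-z^b|$, we obtain $\alpha_k\le\sum_{j\in S}\alpha_j$, and hence $\alpha_k^2\le d\sum_{j\in S}\alpha_j^2$.

Remove $S$ and repeat, for $\lfloor n/(4d)\rfloor\ge n/(8d)$ rounds in all. At least $3n/4$ classes survive. The removed sets are disjoint, so every survivor satisfies $\alpha_k^2\le(8d^2/n)\sum_j\alpha_j^2$. Choose a survivor $k$ with the smallest output length. This choice does not depend on $\omega$. As $\tau_j$ is nondecreasing in $o_j$, we also have $\tau_k^2\le\frac4{3n}\sum_j\tau_j^2$. By \eqref{equiv},
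\[
|\G_k|^2\le2\alpha_k^2+2\tau_k^2\le\frac{16d^2}n\sum_j(\alpha_j^2+\tau_j^2)\le\frac\Lambda n\sum_j|\G_j|^2 .\qedhere
\]
\end{proof}

We now prove the theorem. If $\epsilon<1/C$, it follows from Theorem~\ref{t1} at $\sigma=1$, since $\sqrt m\le C<1/\epsilon$. So assume $\epsilon\ge1/C$.

\paragraph{Step 1: a smoothed floor function.} Let $\theta$ be the sum of two independent uniform variables on $[0,\epsilon/4)$. The Fourier series of the fractional part gives
\[
\E\lfloor x+\theta\rfloor=x+\frac\epsilon4-\frac12+\psi(x),\qquad\psi(x)=\sum_{h\ne0}c_he(hx),\qquad c_h=\frac{\E\,e(h\theta)}{2\pi\mathrm ih}.
\]
Here $|c_h|\le|h|^{-1}\min\{1,(h\epsilon)^{-2}\}$, and therefore
\begin{equation}\label{coef}
\sum_h|c_h|=O(L),\qquad\sum_h|h||c_h|=O(1/\epsilon).
\end{equation}
In particular, $\psi$ is $1$-periodic, has mean zero, and is $O(1/\epsilon)$-Lipschitz.

Let the $\phi_k$ be independent and uniform on $[0,1)$. For $q$-periodic real sequences $u_k$, to be chosen below, set
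\[
y_k(t)=\beta_kt+\phi_k+u_k(t),\qquad\xi_k(t)=\psi(\beta_kt+\phi_k),\qquad\zeta_k(t)=\psi(y_k(t))-\xi_k(t).
\]
With $\bar N_k(t)=\E_\theta\lfloor y_k(t)+\theta\rfloor$, we have
\begin{equation}\label{decomp}
G_k\bar N_k=\beta_kw_k+G_k(u_k+\xi_k)+G_k\zeta_k .
\end{equation}
Split the classes into $O(L)$ bands, in each of which the rates lie in an interval $[\beta,2\beta)$. In Steps~2--4 we fix one band and number its classes $1,\dots,n$ by Lemma~\ref{order}.

\paragraph{Step 2: the corrections.} Let $\mu\ge4C$ be a parameter, and define
\[
T_k(\omega)=\mu^2+\sum_{j<k}|\G_j(\omega)|^2,\qquad a_k=\min\big\{\sqrt{\Lambda/k},\ 4C/\mu\big\}.
\]
Since $|\G_k|\le4C\le\mu$, Lemma~\ref{order} gives $|\G_k|\le a_k\sqrt{T_k}$. Also,
\begin{equation}\label{suma}
\sum_ka_k^2\le\Lambda(1+\ln n)=O(L^3).
\end{equation}
For $j<k$, let $H_{jk}$ and $R_k$ be the operators on $q$-periodic sequences with Fourier multipliers
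\[
\widehat H_{jk}=\frac{\overline{\G_j}\,\G_k}{T_k},\qquad\widehat R_k=\frac{\mu^2\G_k}{T_k}.
\]
Replacing $\omega$ by $-\omega$ conjugates these multipliers, so the operators preserve real sequences. Since $T_k\ge T_j\ge\mu^2$, we have $|\widehat H_{jk}|\le a_ja_k$ and $|\widehat R_k|\le\mu a_k$. Define
\begin{equation}\label{corr}
u_j=-\sum_{k>j}H_{jk}\xi_k .
\end{equation}
The identity $\sum_{j<k}\G_j\widehat H_{jk}=\G_k-\widehat R_k$ then gives
\begin{equation}\label{cancel}
\sum_kG_k(u_k+\xi_k)=\sum_kR_k\xi_k .
\end{equation}

\paragraph{Step 3: the corrections and the residual are small.} If an operator $H$ has a multiplier bounded by $a$, then
\[
(H\xi_k)(t)=\sum_{h\ne0}c_h\widehat H(h\beta_k)\,e\big(h(\beta_kt+\phi_k)\big).
\]
This variable depends only on $\phi_k$ and has expectation zero. By \eqref{coef} it is $O(aL)$, and its increment from $t-1$ to $t$ is $O(a\beta/\epsilon)$. Apply Hoeffding's inequality to the sums over $k$, use \eqref{suma}, and take a union bound over at most $(2n+1)q\le3C^5$ events. We obtain an absolute constant $\kappa\ge1$, independent of $\mu$, such that with probability at least $3/4$, for all $j$ and $t$,
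\begin{equation}\label{conc}
\|u_j\|\le\kappa a_jL^3,\qquad|u_j(t)-u_j(t-1)|\le\frac{\kappa a_jL^2\beta}\epsilon,\qquad\Big\|\sum_kR_k\xi_k\Big\|\le\kappa\mu L^3 .
\end{equation}
Choose $\mu=16\kappa CL^3/\epsilon$, so that $a_j\le\epsilon/(4\kappa L^3)$. Under \eqref{conc}, we have $\|u_j\|\le\epsilon/4$, and the increments of $u_j$ are at most $\beta\le\beta_j$ in absolute value. Hence every clock $y_j$ is nondecreasing. Moreover, \eqref{cancel} has norm $O(CL^6/\epsilon)$.

\paragraph{Step 4: the new oscillations are small.} Reveal the phases in the order $\phi_n,\dots,\phi_1$. By \eqref{corr}, the whole sequence $u_j$ is known before $\phi_j$ is revealed. Since $\psi$ has mean zero, each $\zeta_j(t)$ has conditional expectation zero. Let $\tilde\zeta_j=\zeta_j$ if $\|u_j\|\le\kappa a_jL^3$, and let $\tilde\zeta_j=0$ otherwise. For each $t$, the variables $(G_j\tilde\zeta_j)(t)$ are martingale differences in this order. By the Lipschitz bound on $\psi$, the $j$th one is $O(Ca_jL^3/\epsilon)$.

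Azuma's inequality, \eqref{suma} and a union bound over $q$ slots show that $\|\sum_jG_j\tilde\zeta_j\|=O(CL^5/\epsilon)$ with probability at least $3/4$. Under \eqref{conc} we have $\tilde\zeta_j=\zeta_j$ for all $j$. Thus, with probability at least $1/2$, both \eqref{conc} and
\begin{equation}\label{second}
\Big\|\sum_jG_j\zeta_j\Big\|=O(CL^5/\epsilon)
\end{equation}
hold. Fix such phases in every band.

\paragraph{Step 5: rounding.} Summing \eqref{decomp} over all classes in the $O(L)$ bands gives
\[
\Big\|\sum_kG_k\bar N_k-\sum_k\beta_kw_k\Big\|=O(CL^7/\epsilon).
\]
Lemma~\ref{round}, with $\delta=\epsilon/2$, yields a schedule whose peak is at most $\sum_k\beta_kw_k+O(CL^7/\epsilon)$. Its counts satisfy
\[
-1-\frac\epsilon4<N_k(t)-\beta_kt-\phi_k<\frac{3\epsilon}4 .
\]
This open interval has length $1+\epsilon$, so the schedule is $(1+\epsilon)$-smooth. Rounding the rates added only $X\le2C$. \qed

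\subsection{Proof of Proposition~\ref{p3}}
For $k\in[n]$, take $l_k=C$, $o_k=B^{k-1}\le C$ and $\lambda_k=1/(4o_k)$. Then $\lambda_kw_k\le C/2$, so $\rho\le nC/2$.

We claim that every interval of $Bo_k$ slots contains $o_k$ consecutive slots throughout which class $k$ holds at least $C$ tokens. For a $\sigma$-smooth schedule, \eqref{smooth} shows that the first $\lceil4\sigma\rceil o_k$ slots of the interval contain a ticket. The $o_k$ slots reserved by that ticket lie in the interval.

For a policy as in the second statement, more than $B/4-1\ge\sigma$ requests of class $k$ arrive during any such interval of positive times. One of them must therefore finish within the interval. Its final attempt keeps it in memory for at least $o_k$ consecutive slots. This proves the claim in both cases.

Apply the claim to class $n$ to obtain an interval $I_n$ of $o_n$ slots. Since $o_n=Bo_{n-1}$, we may apply it to class $n-1$ inside $I_n$, and so on. This gives $I_n\supset\dots\supset I_1$. In the single slot of $I_1$, each of the $n$ classes holds at least $C$ tokens. \qed

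\subsection{Proof of Theorem~\ref{t3}}
For part (a), round to the grid $C^{-3}$. Apply Lemma~\ref{round} with $y_k(t)=\beta_kt$ and with $\theta$ uniform on $[0,1)$. Then $\bar N_k(t)=\beta_kt$ and $|N_k(t)-\beta_kt|<1$. So the schedule is $2$-smooth, and its overhead is at most $2C+O(CL)$.

For part (b) we use one more lemma.

\begin{lemma}\label{circle}
Let $H\ge1$ be an integer. Any finite collection of tickets with total usage $W$ can be placed in a period of $H$ slots so that the resulting $H$-periodic schedule has peak at most $W/H+2C$.
\end{lemma}

\begin{proof}
Start from any placement, and view $U$ as a function on $\Z/H\Z$. Its average is always $W/H$. If its maximum exceeds $W/H+2C$, then $U$ is not constant, so some maximizer $t$ satisfies $U(t+1)<U(t)$. Running requests only grow, so some ticket has its last decoding slot at residue $t$. Move that ticket one slot earlier, and say that $t$ \emph{fires}.

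The move lowers $U(t)$ by at most $2C$ and lowers no other value. Consequently, once a residue has fired, its value exceeds $W/H$ forever. If the process never stopped, some ticket would move $H$ times, so every residue would fire. All values would then exceed their average, which is impossible.
\end{proof}

Let $B=\lfloor\sqrt\sigma\rfloor\ge\lfloor4L\rfloor\ge4$ and $J=\lceil3L/\log B\rceil$. Then $J\le\lceil3L/2\rceil\le B$ and $B^J\ge C^3$. Round to the grid $B^{-J}$, and expand the fractional rates as $\beta_k=\sum_{r=1}^Jd_{k,r}B^{-r}$, with digits $0\le d_{k,r}<B$.

For each $r$, apply Lemma~\ref{circle} with period $B^r$ to $d_{k,r}$ tickets of each class $k$. Add the $J$ resulting schedules. On any interval, the number of class-$k$ tickets in the $r$th schedule differs from its rate times the interval length by at most $d_{k,r}$. So the left side of \eqref{smooth} is at most $J(B-1)<\sigma$. The overhead is at most $X+2CJ\le2C(J+1)$, which is $O\big(C(1+L/\log\sigma)\big)$. \qed

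\end{document}
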